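# The Edge of Simple Ordinal Rankers on Random Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ordinal boosting algorithm AdaBoost.OR of Lin and Li has the same training bound as AdaBoost in terms of the edges of its base rankers. We determine how large an edge simple base rankers can guarantee. Suppose that their level sets have VC dimension at most $d$, and that $N\ge d$ inputs receive independent uniform labels from $K\ge3$ ranks. With probability at least $0.99$, some V-shaped cost holds every base ranker to an edge of
$$O\Big(\tfrac1K\sqrt{d/N}+(d/N)^{3/4}\Big).$$
When $d$ exceeds a constant times $\log(2N/d)$, some base class attains this order for every labeling and every V-shaped cost. The corresponding binary rate is $\sqrt{d/N}$. We also find the optimal order for linear rankers in any fixed dimension $D\ge2$ and, up to logarithmic factors, for decision stumps with at most $N$ features. Finally, for stumps on sufficiently many random features, allowing negative ensemble weights restores the binary rate up to logarithmic factors.

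## 1 Introduction

In *ordinal ranking*, each input carries one of $K$ ordered labels, and the cost of a prediction does not decrease as it moves away from the true label. Li and Lin [2] reduced this task to weighted binary classification. By also running the reduction backwards, Lin and Li [1] turned AdaBoost [3] into AdaBoost.OR, which combines base rankers by a weighted median. Their base rankers include decision stumps and the linear rankers of PRank [4].

Two theorems support the algorithm. A normalized error of $\frac12$ is always attainable [1, Theorem 5], and errors of $\frac12-\gamma$ give a normalized training cost of at most $e^{-2\gamma^2T}$ after $T$ iterations [1, Theorem 6]. Neither statement involves $K$. Any dependence on the number of ranks must therefore lie in the *edge* $\gamma$, and we ask how far below $\frac12$ the first theorem can be pushed.

For binary labels the answer is known. Alon et al. [5] introduced the $\gamma$-VC dimension, the largest number of inputs on which every labeling admits edge of order $\gamma$, and connected it to discrepancy. Da Cunha et al. [6] sharpened their bounds. In particular, the best edge that a class of VC dimension $d$ can guarantee on $N$ inputs has order $\sqrt{d/N}$, unless $d$ is very small. Weak-learning conditions have also been studied for median regression [7] and multi-class boosting [8]. We know of no earlier result that determines the edge of simple ordinal rankers.

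In this paper, we show that the optimal edge first falls in proportion to $1/K$, and then stays at order $(d/N)^{3/4}$ once $K$ exceeds $(N/d)^{1/4}$. The upper bound holds for random labels on any inputs. The matching lower bound holds for every labeling, for a suitable class with $d$ at least a constant times $\log(2N/d)$.

These bounds limit the guarantee of AdaBoost.OR. Take stumps on $\tilde\Theta(N)$ random features, random labels with $N^{1/4}\le K\le N$, and the absolute cost. The training bound of [1] then needs $\tilde\Omega(N^{3/2})$ iterations to certify zero cost, however the stumps are chosen. If rankers with error above $\frac12$ are kept with negative weights, $\tilde O(N)$ iterations suffice. For binary stumps this change would gain nothing, because a stump can simply be negated.

Section 2 gives the setup. Section 3 bounds the edge from above, and Section 4 bounds it from below. Section 5 treats AdaBoost.OR and negative weights, and Section 6 concludes.

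## 2 Background

We first define the edge. We then recall the training bound and the binary results that we use.

### 2.1 Problem Setup

Fix inputs $\mathbf x_1,\dots,\mathbf x_N$ with labels $y_n\in[K]=\{1,\dots,K\}$. We write $r(n)$ for the prediction of a ranker $r$ on $\mathbf x_n$, and $[\![\cdot]\!]$ for an indicator. For a vector $u$ and a set $h$, let $u(h)=\sum_{n\in h}u_n$.

A *cost* gives each example a vector $\mathbf c_n\in\mathbb R^K$ with $\mathbf c_n[y_n]=0$ that is *V-shaped*, meaning nonincreasing up to $y_n$ and nondecreasing afterwards. The cost is *normalized* if $\sum_n(\mathbf c_n[1]+\mathbf c_n[K])=1$. The error of $r$ is then $\epsilon(r)=\sum_n\mathbf c_n[r(n)]$, and its edge is $\frac12-\epsilon(r)$. A base class $\mathcal R$ guarantees the edge
$$\gamma(\mathbf y)=\min_{\mathbf c\text{ normalized}}\ \max_{r\in\mathcal R}\Big(\tfrac12-\epsilon(r)\Big).$$

The *cut family* $\mathcal H$ consists of the level sets $\{n:r(n)>k\}$, for $r\in\mathcal R$ and $0\le k\le K$, together with their complements. We use three of its parameters.

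- The integer $d\in[N]$ is an upper bound on the VC dimension of $\mathcal H$.
- The *hereditary discrepancy* $\Delta$ is the least number such that every $S\subseteq[N]$ has a coloring $\chi\in\{\pm1\}^S$ with $|\chi(S\cap h)|\le\Delta$ for all $h\in\mathcal H$.
- The *binary edge* $\beta\in[0,\frac12]$ is the largest number such that every $u\in\mathbb R^N$ has some $h\in\mathcal H$ with $u(h)-u([N]\setminus h)\ge2\beta\|u\|_1$.

A *linear ranker* is a monotone function of a linear score on $\mathbb R^D$. A *stump* is a monotone function, in either direction, of one of the $D$ features.

### 2.2 AdaBoost.OR and Its Training Bound

For $1\le k<K$, let
$$z_{nk}=2[\![k<y_n]\!]-1,\qquad w_{nk}=\big|\mathbf c_n[k+1]-\mathbf c_n[k]\big|,\qquad g_r(n,k)=2[\![k<r(n)]\!]-1.$$
Normalized costs correspond exactly to probability vectors $w$, and telescoping gives
$$1-2\epsilon(r)=\sum_{n,k}w_{nk}z_{nk}g_r(n,k).\tag{1}$$
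For an ensemble $\{(r_t,v_t)\}_{t=1}^T$, put $F=\sum_tv_tg_{r_t}$ and $V=\sum_tv_t$. When the weights are nonnegative and $V>0$, the *margin* of example $n$ is $\min_kz_{nk}F(n,k)/V$.

AdaBoost.OR is AdaBoost run on the examples $(n,k)$ with the classifiers $g_r$ [1]. It sets $v_t=\frac12\ln\frac{1-\epsilon_t}{\epsilon_t}$ and stops if $\epsilon_t>\frac12$, so its weights are nonnegative. With $\gamma_t=\frac12-\epsilon_t$, its normalized training cost is at most
$$L_T=\prod_{t=1}^T\sqrt{1-4\gamma_t^2}=\prod_{t=1}^T\frac1{\cosh v_t}=\sum_{n,k}w_{nk}e^{-z_{nk}F(n,k)}.\tag{2}$$
Here $w$ comes from the initial cost, and the last equality is the usual AdaBoost identity [9]. For the absolute cost, $w_{nk}=1/(N(K-1))$. We then say that the bound *certifies zero cost* if $L_T<1/(N(K-1))$.

### 2.3 Binary Results

We use the following known facts. The bounds on $\beta$ are lower bounds on the $\gamma$-VC dimension, restated in terms of $N$.

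**(F1)** Always $\Delta=O(\sqrt{dN})$, by the Rademacher bound for VC classes [10]. There is a constant $C_0$ such that, if $C_0\log(2N/b)\le b\le N$, some family on $[N]$ of VC dimension at most $b$ has $\beta=\Omega(\sqrt{b/N})$ [6].

**(F2)** For halfspaces in fixed dimension $D\ge2$, any $N$ inputs have $\Delta=O_D(N^{1/2-1/(2D)})$ [11]. Some $N$ inputs have $\beta=\Omega_D(N^{-1/2-1/(2D)})$ [5].

**(F3)** For stumps and $N\ge2$, any $N$ inputs have $\Delta=O(\sqrt D\log N)$ [12]. If $D\le N$, some $N$ inputs have $\beta=\Omega(\sqrt D/N)$ [6].

## 3 Upper Bound on the Edge

In this section, $K\ge3$ and the labels are independent and uniform. Call the lowest $\lfloor K/3\rfloor$ ranks *low*, the highest $\lfloor K/3\rfloor$ ranks *high*, and the others *middle*. A label is middle with probability between $\frac13$ and $\frac35$. Let $M$ be the set of examples with middle labels, and call the other examples *outer*.

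Our hard cost lets a ranker gain on a middle example only by predicting its label exactly. Lightly weighted outer examples charge for middle predictions, which cancels most of that gain. The outer examples are chosen to have low discrepancy, so they offer little gain of their own.

### 3.1 Counting Exact Predictions

Fix $J\in[K]$. Let $\kappa:[K]\to[J]$ number, in order, $J$ consecutive intervals of at most $2K/J$ ranks each.

**Lemma 1.** *On any set of $\ell$ examples, the maps $\kappa\circ r$ with $r\in\mathcal R$ have at most $16^{dJ}e^\ell$ distinct restrictions.*

*Proof.* Let $2^t$ be the least power of two that is at least $J$. Determine the values of $\kappa\circ r$ by binary search in $[2^t]$. At depth $i\in\{0,\dots,t-1\}$, the earlier outcomes divide the examples into $2^i$ groups, and each group is split by a member of $\mathcal H$. Put $\theta=2^{i-t}$. By Sauer's lemma, a group of size $m$ has at most
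$$\sum_{j\le d}\binom mj\le\theta^{-d}(1+\theta)^m\le\theta^{-d}e^{\theta m}$$
splits. Hence the logarithm of the number of restrictions is at most
$$\sum_{i<t}\big(d\,2^i(t-i)\ln2+2^{i-t}\ell\big)\le2^{t+1}d\ln2+\ell\le dJ\ln16+\ell.\qquad\square$$

A *window* is a difference of two members of $\mathcal H$. Both the empty set and $W_r=\{n:r(n)\text{ is middle}\}$ are windows. Put
$$\Lambda=2d\ln(eN/d)+6,\qquad Q=3dJ+\Lambda,\qquad B=50000.$$
By Sauer's lemma there are at most $e^{\Lambda-6}$ windows. Let $\operatorname{hit}(r,P)$ be the number of $n\in P$ with $r(n)=y_n$.

The next lemma covers all large sets $S$ at once, so we may later choose $S$ after seeing the labels.

**Lemma 2.** *With probability at least $0.997-2e^{-N/1000}$, there are at least $N/3$ outer examples and the following holds. For every $S\subseteq[N]$ with $|S|\ge N/10$, some $M'\subseteq M$ with $|M'|\ge N/120$ satisfies*
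$$\operatorname{hit}(r,M')\le B\Big(\frac{|S\cap W_r|}J+Q\Big)\quad\text{for all }r\in\mathcal R.\tag{3}$$

*Proof.* We use three events.

The first is that, for all $j\ge1$, all windows $W_1,\dots,W_j$ and all $r_1,\dots,r_j\in\mathcal R$,
$$\sum_{i=1}^j\operatorname{hit}(r_i,P_i)\le\frac{41N}J+jQ,\quad\text{where }P_i=W_i\setminus(W_1\cup\dots\cup W_{i-1}).\tag{4}$$
We adapt the classical first-moment bound for increasing subsequences [13]. Fix the windows and let $\ell=\lceil41N/J+jQ\rceil$. If (4) fails, then on some $\ell$ examples the values $\kappa(y_n)$ agree with $\kappa\circ r_i$ on each piece $P_i$. On a given set of $\ell$ examples, Lemma 1 applied to each piece allows at most $16^{dJj}e^\ell$ such patterns. Each has probability at most $(2/J)^\ell$. Since $2e^3<41$ and $\ln16<3$, the failure probability is at most
$$\Big(\frac{eN}\ell\Big)^\ell16^{dJj}e^\ell\Big(\frac2J\Big)^\ell\le16^{dJj}e^{-\ell}\le e^{-j\Lambda}.$$
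Summing over the windows and over $j$ gives at most $\sum_{j\ge1}e^{-6j}<0.003$.

The second event is that $|M\setminus U|\ge N/120$ whenever $U$ is a union of at most $N/(1000\Lambda)$ windows and $N-|U|\ge N/20$. There are at most $e^{N/1000}$ such unions. By Chernoff's bound, each fails with probability at most $e^{-N/480}$. So this event fails with probability at most $e^{-N/1000}$.

The third event is that at least $N/3$ examples are outer. By Hoeffding's inequality it fails with probability at most $e^{-2N/225}\le e^{-N/1000}$.

Assume all three events and fix $S$. Start from $U=\emptyset$. While some $r$ violates (3) with $M'=M\setminus U$, add $W_r$ to $U$. The hits of $r$ on $M\setminus U$ lie in the new piece $W_r\setminus U$. After $j$ steps, (4) therefore gives
$$B\Big(\frac{|S\cap U|}J+jQ\Big)\le\frac{41N}J+jQ.$$
It follows that $|S\cap U|\le N/1000$ and $j\Lambda\le N/1000$. The process thus stops, with $N-|U|\ge|S\setminus U|\ge N/20$. By the second event, $M'=M\setminus U$ is large enough. $\square$

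### 3.2 A Hard Cost via Discrepancy

**Theorem 1.** *There is an absolute constant $C$ with the following property. Take any inputs, any base class and any $K\ge3$, and put*
$$\Gamma=\frac CN\Big(\frac\Delta K+\sqrt{d\Delta}+d\ln\frac{eN}d\Big).$$
*With probability at least $0.99$ over independent uniform labels:*

1. *$\gamma(\mathbf y)\le\Gamma$;*
2. *every ensemble from $\mathcal R$ with nonnegative weights has margin at most $2\Gamma$ on more than $N/1000$ examples.*

*Proof.* We show that every $E\subseteq[N]$ with $|E|\le N/1000$ has a normalized cost that vanishes on $E$ and holds all edges to at most $\Gamma$. Part 1 is the case $E=\emptyset$. For part 2, suppose that the examples of margin at most $2\Gamma$ formed such a set $E$. By (1), the weighted average of the ensemble's edges under that cost would exceed $\Gamma$, a contradiction.

For bounded $N$ we can make $\Gamma\ge\frac12$ by enlarging $C$, so assume that $N$ is large. Take $J=\min\{K,\lceil\sqrt{\Delta/d}\,\rceil\}$. The conclusion of Lemma 2 depends only on $M$ and the labels in $M$. Condition on values of these for which it holds. For outer $n$, let $\chi_n=1$ if $y_n$ is high and $\chi_n=-1$ if it is low. These signs are independent and uniform.

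*Choosing the outer examples.* Fix $E$, and let $N'\ge0.3N$ be the number of outer examples outside $E$. We seek a set $S$ of them with
$$|S|\ge N/10\quad\text{and}\quad|\chi(S\cap h)|\le\Delta\ \text{ for all }h\in\mathcal H.\tag{5}$$
The sign vectors that admit no such $S$ cannot shatter a set of size at least $N/10$, because that set has a coloring of discrepancy at most $\Delta$. By Sauer's lemma and Hoeffding's inequality, their probability is at most
$$2^{-N'}\sum_{i\le N'/3}\binom{N'}i\le e^{-N'/18}\le e^{-N/60}.$$
There are at most $(1000e)^{N/1000}\le e^{N/120}$ choices of $E$. Thus, except with probability $e^{-N/120}$, every $E$ has a set $S$ as in (5). For large $N$, the total failure probability is below $0.01$.

*The cost.* Take $M'$ from Lemma 2 for this $S$, and let $\lambda=2B/J$. Define
$$\mathbf c_n[k]=\begin{cases}[\![k\ne y_n]\!],&n\in M'\setminus E;\\ \lambda[\![k\text{ is not high}]\!],&n\in S,\ \chi_n=1;\\ \lambda[\![k\text{ is not low}]\!],&n\in S,\ \chi_n=-1;\\0,&\text{otherwise.}\end{cases}$$
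These vectors are V-shaped and vanish on $E$. Their normalizer is
$$Z=\sum_n(\mathbf c_n[1]+\mathbf c_n[K])\ge2|M'\setminus E|\ge N/70.$$

After normalization, the edge of $r$ is $\frac1Z\sum_n\big(\frac12(\mathbf c_n[1]+\mathbf c_n[K])-\mathbf c_n[r(n)]\big)$. An example in $M'\setminus E$ contributes $[\![r(n)=y_n]\!]$ to the sum. An example in $S$ contributes $\lambda\chi_n/2$ if $r(n)$ is high, $-\lambda\chi_n/2$ if it is low, and $-\lambda/2$ if it is middle. The sets where $r$ is high and where $r$ is low belong to $\mathcal H$. By (5) and (3), the sum is at most
$$\operatorname{hit}(r,M')+\lambda\Delta-\frac\lambda2|S\cap W_r|\le B\Big(\frac{2\Delta}J+3dJ+\Lambda\Big).$$
Finally, $\Delta/J\le\Delta/K+\sqrt{d\Delta}$ and $dJ\le\sqrt{d\Delta}+d$. Dividing by $Z$ completes the proof. $\square$

For binary labels, discrepancy gives $\beta\le\Delta/N$ [5]. With many ranks, Theorem 1 replaces $\Delta$ by $\sqrt{d\Delta}$, apart from the logarithmic term. The theorem also applies when only a fixed subset of the labels is random, since the other examples can be given zero cost.

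## 4 Lower Bound on the Edge

We next show that both main terms of Theorem 1 are needed.

### 4.1 From Binary Edges to Ordinal Edges

Call $\mathcal R$ *$s$-ordered* if it meets two conditions.

1. For each $h\in\mathcal H$, it contains the ranker that equals $K$ on $h$ and $1$ elsewhere.
2. The examples can be divided into linearly ordered blocks of size at most $s$, so that $\mathcal R$ contains every ranker that is nondecreasing on all blocks or nonincreasing on all blocks.

Linear rankers on distinct inputs are $N$-ordered. So are stumps, if one feature has no ties.

We use the weighted Erdős–Szekeres theorem, stated by Tidor et al. [14, Theorem 3.2] and implicit, as they note, in work of Wagner. Give the terms of a finite sequence weights $m_n\ge0$. If $a^+$ and $a^-$ are the largest weights of a nondecreasing and of a nonincreasing subsequence, then $a^+a^-\ge\sum_nm_n^2$.

**Theorem 2.** *If $\mathcal R$ is $s$-ordered, then every labeling satisfies*
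$$\gamma(\mathbf y)\ge\max\Big\{\frac\beta{2K},\ \sqrt{\frac\beta{32s}}\Big\}.$$

*Proof.* Fix a normalized cost, and let $\eta$ be the largest edge. The constant rankers $1$ and $K$ give $\eta\ge0$, so assume $\beta>0$. Put
$$m_n=\tfrac12(\mathbf c_n[1]+\mathbf c_n[K]),\qquad u_n=\tfrac12(\mathbf c_n[1]-\mathbf c_n[K]).$$
Then $\sum_nm_n=\frac12$, and the edge of $r$ is $\sum_n(m_n-\mathbf c_n[r(n)])$. The $n$-th term equals $u_n$ if $r(n)=K$, equals $-u_n$ if $r(n)=1$, and equals $m_n$ if $r(n)=y_n$. By the V-shape it is always at least $-|u_n|$.

The rankers of condition 1 give
$$\|u\|_1\le\eta/(2\beta).\tag{6}$$
Averaging over the $K$ constant rankers gives $\eta\ge1/(2K)-\|u\|_1$. With (6) and $\beta\le\frac12$, this proves $\eta\ge\beta/(2K)$.

For the second bound, choose one interval $I$, possibly empty, in each block. Define a nondecreasing ranker as follows. In each block it predicts $1$ before $I$ and $K$ after $I$. Inside $I$, it agrees with the labels on a nondecreasing subsequence of largest $m$-weight. Define a nonincreasing ranker in the same way, with $K$ before $I$ and $1$ after it.

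When the two edges are averaged, the terms outside the intervals cancel. The weighted Erdős–Szekeres theorem and $(a^++a^-)/2\ge\sqrt{a^+a^-}$ give
$$\eta\ge\sum_I\bigg(\Big(\sum_{n\in I}m_n^2\Big)^{1/2}-\sum_{n\in I}|u_n|\bigg).\tag{7}$$

Let $J=\lceil1/(2\beta)\rceil\le1/\beta$, and suppose first that $J<s$. Cut each block into $J$ intervals of size at most $2s/J$. Apply (7) to the $j$-th intervals of the blocks, and sum over $j$. By Cauchy–Schwarz and (6),
$$J\eta\ge\tfrac12\sqrt{J/(2s)}-\|u\|_1\ge\sqrt{J/(8s)}-J\eta.$$
Thus $\eta\ge(32sJ)^{-1/2}\ge\sqrt{\beta/(32s)}$.

If $J\ge s$, cut each block into $s$ intervals of size at most one. Both rankers are now exact on the chosen intervals, so summing gives $s\eta\ge\frac12$. This suffices because $\beta\le1/s$. $\square$

### 4.2 Optimal Rates

**Corollary 1.** *Let $K\ge3$ and $N\ge2$, and consider the following rates.*

| Base class | Rate |
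|---|---|
| (a) Cuts of VC dimension at most $d\le N$ | $\frac1K(d/N)^{1/2}+(d/N)^{3/4}$ |
| (b) Linear rankers, fixed $D\ge2$ | $\frac1KN^{-\frac12-\frac1{2D}}+N^{-\frac34-\frac1{4D}}$ |
| (c) Stumps, $D\le N$ | $\big(\frac1KD^{1/2}+D^{1/4}\big)/N$ |

*On any inputs, independent uniform labels have $\gamma(\mathbf y)=O(\text{rate})$ with probability at least $0.99$, with an extra factor $\log^2N$ in (c).*

*Conversely, in (b) and (c), some inputs have $\gamma(\mathbf y)=\Omega(\text{rate})$ for every labeling. In (a), the same holds for some base class whenever $d\ge C_1\log(2N/d)$, where $C_1$ is an absolute constant. The constants in (b) depend on $D$.*

*Proof.* For the upper bounds, insert (F1)–(F3) into Theorem 1. Use $d\le D+1$ in (b) and $d=O(\log N)$ in (c). In (a) and (b), the logarithmic term is absorbed by the second term of the rate.

For the lower bounds in (b) and (c), apply Theorem 2 with $s=N$ to the inputs of (F2) and (F3). In (c), first break the ties in one feature by a small perturbation, which removes no cuts.

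For (a), let $b=\lfloor d/10\rfloor$ and take the family of (F1). Divide $[N]$ into $b$ ordered blocks of size at most $s=\lceil N/b\rceil$. Add all sets that meet every block in a suffix, and close under complements. The result is a union of four families of VC dimension at most $b$. Since $4(10e)^b<2^{10b}$, its VC dimension is below $10b\le d$. The rankers with all cuts in this family form an $s$-ordered class with $\beta=\Omega(\sqrt{d/N})$, and Theorem 2 applies. $\square$

In the language of [5, 6], a class with cuts of VC dimension $d$ can guarantee edge $\gamma$ for all $K$-rank labelings of only
$$O\big(d/(K\gamma)^2+d/\gamma^{4/3}\big)$$
inputs. This is tight for small $\gamma$ when $d$ exceeds a constant times $\log(1/\gamma)$. The binary answer in that range is $\Theta(d/\gamma^2)$.

## 5 Consequences for AdaBoost.OR

### 5.1 Number of Iterations

AdaBoost.OR need not encounter the particular cost built in Section 3. The margin statement of Theorem 1 nevertheless controls every run.

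**Theorem 3.** *Let $3\le K\le N$, $N\ge10^6$ and $\Gamma\le\frac1{12}$, and suppose that the labels satisfy the conclusions of Theorem 1. Run AdaBoost.OR with the absolute cost and any base algorithm that returns members of $\mathcal R$. If the bound (2) certifies zero cost, then*
$$T\ge\frac{\ln N}{256\,\Gamma^2}.$$

*Proof.* No base ranker is perfect, so all $v_t$ are finite. Let $R=\ln(1/L_T)>\ln(N(K-1))$. Part 2 of Theorem 1 and (2) give
$$L_T\ge\frac{e^{-2\Gamma V}}{1000(K-1)}.$$
The assumptions on $N$ and $K$ imply $\ln(1000(K-1))\le\frac34R$. Hence $R\le8\Gamma V$.

For $v\ge0$ we have $\ln\cosh v\ge\sqrt{1+v^2}-1$, as one sees by differentiating. So (2) and the triangle inequality give $R\ge\sqrt{T^2+V^2}-T$, that is, $V^2\le R^2+2RT$. Therefore
$$R^2\le64\Gamma^2(R^2+2RT)\le\tfrac12R^2+128\Gamma^2RT.$$
Since $R\ge\ln N$, the claim follows. $\square$

A base algorithm that minimizes the error certifies zero cost within $O(\gamma(\mathbf y)^{-2}\log N)$ iterations when $K\le N$. Theorem 3 is therefore tight up to constants on the instances of Corollary 1(a) and (b).

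### 5.2 Negative Weights

In general $-g_r$ is not the classifier of any ranker, so stopping at $\epsilon_t>\frac12$ can discard useful information. Consider the *signed variant* of AdaBoost.OR. It picks the stump that maximizes $|\epsilon_t-\frac12|$, permits $v_t<0$, and predicts by the counting rule $1+\sum_k[\![F(n,k)>0]\!]$ of [2].

The dynamic program that finds a stump of least error also finds one of greatest error when the costs are negated. The variant is still AdaBoost on the examples $(n,k)$. Thus its costs remain V-shaped, the identities in (2) hold, and $L_T<1/(N(K-1))$ still implies zero absolute cost.

**Theorem 4.** *There are absolute constants $C_2,c>0$ with the following property. Fix any labeling of $N\ge2$ examples, and draw their inputs independently and uniformly from $[0,1)^D$, where $D\ge C_2N\ln^5N$. With probability at least $0.99$, every normalized cost has a stump $r$ with*
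$$\big|\epsilon(r)-\tfrac12\big|\ge\frac c{\sqrt N\ln^2N}.$$

*Proof.* By adding examples of zero cost, assume that $N=4^\ell$. Number the examples so that $y_1\le\dots\le y_N$. We will approximate the matrix $A(n,k)=[\![k<n]\!]$, where $n\in[N]$ and $k\in[N-1]$, by differences of stumps.

Let $\xi\in[0,1)^N$ be one feature; its entries are almost surely distinct. An *atom* is a matrix
$$[\![k<\phi(\xi_n)]\!]-[\![k<\phi'(\xi_n)]\!],$$
where $\phi,\phi':[0,1)\to[N]$ are nondecreasing. For $0\le i\le\ell$ and $0\le j<2^i$, put
$$I_{ij}=\{n:j2^{-i}N<n\le(j+1)2^{-i}N\},\qquad X_{ij}=\big[j2^{-i},(j+1)2^{-i}\big).$$
The standard dyadic decomposition of an order gives $A=A_0+A_1+\dots+A_\ell$. Here $A_0(n,k)$ indicates that $k<n$ and both lie in the same $I_{\ell j}$, while for $i\ge1$,
$$A_i(n,k)=\sum_{j\text{ odd}}[\![n\in I_{ij}]\!]\,[\![k\in I_{i,j-1}]\!].$$

*The terms with $i\ge1$.* For any signs $\sigma_j$, the matrix
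$$\sum_{j\text{ odd}}\sigma_j[\![\xi_n\in X_{ij}]\!]\,[\![k\in I_{i,j-1}]\!]\tag{8}$$
is an atom. Indeed, let $\phi$ and $\phi'$ both equal $\min I_{ij}$ on $X_{ij}$, and then for each odd $j$ lower one of them to $\min I_{i,j-1}$. For $\sigma_j\in[-1,1]$, the matrix (8) is consequently a convex combination of atoms.

Let $q=2^{-i}$ and $Y_j=\sum_{n\in I_{ij}}([\![\xi_n\in X_{ij}]\!]-q)$. Independence gives
$$\mathbb E\big(Y_j[\![\xi_n\in X_{ij}]\!]\big)=q(1-q)[\![n\in I_{ij}]\!].$$
The variance of $Y_j$ is at most $q^2N$, and $q^2N\ge1$. By Bernstein's inequality, $|Y_j|$ exceeds $\tau=6q\sqrt N\ln N$ with probability at most $2N^{-6}$.

Let $\tilde Y_j$ be $Y_j$ clipped to $[-\tau,\tau]$, and let $G_i$ be (8) with $\sigma_j=\tilde Y_j/(q(1-q))$. Then $G_i$ is a nonnegative combination of atoms with total weight at most $12\sqrt N\ln N$. Each entry involves at most one $j$, and $|Y_j|\le N$. So every entry of $\mathbb EG_i$ is within $4N^{-9/2}$ of that of $A_i$.

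*The term $A_0$.* Call $n\in I_{\ell j}$ *isolated* if it is the only member of $I_{\ell j}$ whose feature lies in $X_{\ell j}$. This has probability
$$p=N^{-1/2}(1-N^{-1/2})^{\sqrt N-1}\ge1/(e\sqrt N).$$
The matrix $[\![n\text{ is isolated}]\!]A_0(n,k)$ is an atom. To see this, start with $\phi=\phi'=\min I_{\ell j}$ on each $X_{\ell j}$. If $I_{\ell j}$ has an isolated member $n$, raise $\phi$ to $n$ on $X_{\ell j}\cap[\xi_n,1)$, and raise $\phi'$ to $n$ on $X_{\ell j}\cap(\xi_n,1)$. Let $G_0$ be this atom divided by $p$, so that $\mathbb EG_0=A_0$.

*Averaging over features.* The matrix $G_0+\dots+G_\ell$ has total weight at most
$$\omega=12\ell\sqrt N\ln N+e\sqrt N.$$
Its entries lie in $[-\omega,\omega]$, and its mean is entrywise within $\frac18$ of $A$. Let $\bar G$ be its average over the $D$ features. For large $C_2$ we have $D\ge128\omega^2\ln(200N^2)$. By Hoeffding's inequality and a union bound, $\bar G$ is then entrywise within $\frac14$ of $A$ with probability at least $0.99$.

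Assume this, fix any normalized cost, and let $\eta$ be the maximum of $|\epsilon(r)-\frac12|$ over stumps. Define the linear functional
$$\Psi(G)=\sum_{n,k}G(n,k)\big(\mathbf c_n[y_k]-\mathbf c_n[y_{k+1}]\big).$$
By the V-shape and normalization, $|\Psi(G)|\le\max_{n,k}|G(n,k)|$.

On an atom, $\Psi$ telescopes to the difference between the errors of the stumps $n\mapsto y_{\phi'(\xi_n)}$ and $n\mapsto y_{\phi(\xi_n)}$. That difference is at most $2\eta$. Also $\Psi(A)=\sum_n\mathbf c_n[y_1]$ is the error of a constant stump. Hence
$$\tfrac12-\eta\le\Psi(A)\le\Psi(\bar G)+\tfrac14\le2\eta\omega+\tfrac14,$$
and $\eta\ge1/(8\omega+4)$. $\square$

**Corollary 2.** *Let $N$ be large, $N^{1/4}\le K\le N$ and $D=\lceil C_2N\ln^5N\rceil$. Draw all features and labels independently and uniformly, and use stumps with the absolute cost. With probability at least $0.98$:*

1. *every run of AdaBoost.OR needs $\Omega(N^{3/2}/\sqrt{\log N})$ iterations before (2) certifies zero cost;*
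2. *the signed variant certifies, and hence attains, zero cost within $O(N\log^5N)$ iterations.*

*Proof.* There are at most $2D(N+1)$ cuts, so we may take $d=O(\log N)$. By (F1), $\Gamma=O((\log N/N)^{3/4})$. Part 1 now follows from Theorems 1 and 3. Part 2 follows from Theorem 4 and $L_T\le\exp(-2\sum_t\gamma_t^2)$. $\square$

## 6 Conclusion

We determined how far the error guarantee of $\frac12$ in [1] can be improved for simple base rankers. For cuts of VC dimension $d\ge C_1\log(2N/d)$, the best edge that can be guaranteed for all labelings has order $\sqrt{d/N}/K+(d/N)^{3/4}$, and random labels already force this order. For stumps on sufficiently many random features, negative weights remove the loss relative to binary classification, up to logarithmic factors.

Our iteration lower bound concerns the training bound (2), which equals the exponential loss that AdaBoost.OR minimizes. The training cost itself may reach zero earlier, and we have not determined when it does. We also made no attempt to optimize the constants.
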